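# Exact Topology Reconstruction of Radial Dynamical Systems: A Proof by Parity

Claude

*Autonomous unpublished manuscript*

*Abstract*—Talukdar, Deka, Materassi and Salapaka showed that a bi-directed linear network with a tree topology can be recovered exactly from its Wiener filters, provided the tree has a path of length four. This article gives a shorter proof under the same hypotheses. In the graph returned by Wiener filtering, two non-adjacent nodes are joined by a unique shortest path exactly when their distance in the tree is even. This reveals the two-coloring of the tree, and the spurious edges are those whose ends have the same color. The proof needs no separation theory, clique analysis or recursion, and it treats leaves like all other nodes.

## I. INTRODUCTION

The interconnections of a large dynamical system must often be inferred from passive measurements. A power distribution grid is a typical case: its operating lines form a tree, the tree changes over time, and the data are time series recorded at the buses.

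The inverse power spectral density [2] and the multivariate Wiener filter [3] give a partial answer. When influences are mutual, they detect the true edges together with a spurious edge between each pair of two hop neighbors. The main result of [1] is that all spurious edges can be removed if the topology is a tree with a path of length at least four. It is developed in Theorems 5.1–5.6 and Algorithms 1–3 of that paper, and is stated here as Theorem 5.2.

The combinatorial problem is to recover a tree from its square. Ross and Harary [4] proved uniqueness up to isomorphism, and linear time algorithms appear in [5], [6]. The closest earlier proofs take one of two routes.

- The first route finds the edges between non-leaf nodes, and then attaches the leaves by a second argument. Its first step uses maximal cliques in [7], separation in [8], d-separation in [1], and common neighbors in [9].
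- The second route determines or guesses one neighborhood or one short path of the tree, and then computes the other neighborhoods recursively [6], [7, Section 3], [10].

Several of these works also cover graphs with cycles, which we do not. There is also a phase test for spurious edges [11], but it relies on a special form of the transfer functions.

We recover the two-coloring of the tree instead of its neighborhoods. One observation about shortest paths gives the colors, and the colors decide all edges at once. Both the leaf stage and the recursion disappear. The two shortest paths between nodes at distance three already appear in the test of [9, Theorem 2], but we know of no earlier use of shortest path uniqueness to recover the coloring.

Sections II and III fix the notation and the model. Section IV derives the known support of the Wiener filter. Section V contains the new argument and completes the proof. Section VI verifies the particular tests used in [1], Section VII gives an example, and Section VIII concludes.

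## II. PRELIMINARIES

Undirected graphs are finite and simple. The length of a path is its number of edges, and a single node is a path of length zero. Throughout, $\mathcal T$ is a tree on $V=\{1,\dots,m\}$, and $d(u,v)$ is the length of the unique path from $u$ to $v$ in $\mathcal T$.

*Definition 1 (Square):* The graph $\mathcal T^2$ has node set $V$ and an edge $(u,v)$ whenever $d(u,v)\in\{1,2\}$. The edge is *true* if $d(u,v)=1$ and *spurious* if $d(u,v)=2$.

*Definition 2 (Colors):* Color the nodes with two colors so that neighbors in $\mathcal T$ differ. Then $u$ and $v$ have the same color if and only if $d(u,v)$ is even.

*Definition 3 (Uniquely Joined Nodes):* Two nodes, possibly equal, are *uniquely joined* in a graph if it contains exactly one shortest path between them.

## III. LINEAR DYNAMIC GRAPHS

We use the model of [1], [3]. Transfer functions are rational and are evaluated on the unit circle. Thus a nonzero transfer function is nonzero almost everywhere, which is our only use of rationality.

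*Definition 4 (Linear Dynamic Graph):* A linear dynamic graph (LDG) is a system
$$X=\mathbb H(z)X+E,\qquad X=(x_1,\dots,x_m)'.$$
Here $\mathbb H=[\mathcal H_{ji}]$ is a matrix of stable transfer functions with zero diagonal. The entries of $E$ are uncorrelated, zero mean, wide sense stationary processes, with power spectral density $\Phi_E=\operatorname{diag}(\phi_1,\dots,\phi_m)$. The LDG is *well-posed* if $(\mathbb I-\mathbb H)^{-1}$ is stable, and *topologically detectable* if every $\phi_k$ is positive at all frequencies.

*Definition 5 (Tree Topology):* An LDG is *bi-directed with topology* $\mathcal T$ if, for all $i$ and $j$, we have $\mathcal H_{ji}\neq0$ exactly when $d(i,j)=1$.

## IV. OBTAINING THE KIN GRAPH BY WIENER FILTERING

Let $x_{\bar j}$ collect all outputs other than $x_j$. The Wiener filter that estimates $x_j$ from $x_{\bar j}$ is
$$[W_{ji}]_{i\ne j}=\Phi_{x_jx_{\bar j}}\Phi_{x_{\bar j}x_{\bar j}}^{-1}.$$
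Let $\mathcal T'$ be the undirected graph on $V$ with an edge $(i,j)$ whenever $W_{ji}\ne0$. It depends only on the spectrum $\Phi_X$ of the measurements. As in [1], exact reconstruction refers to the infinite sample setting, where $\Phi_X$ is known.

*Definition 6 (Non-pathological LDG):* A bi-directed LDG with topology $\mathcal T$ is *non-pathological* if $W_{ji}\neq0$ whenever $d(i,j)=1$.

The standing assumption in [1, Remark 1] asks this of two hop neighbors as well. The next result is the tree case of the computation in [3], and is included to keep the article self-contained.

*Theorem 4.1:* For a well-posed, topologically detectable, non-pathological bi-directed LDG with topology $\mathcal T$, we have $\mathcal T'=\mathcal T^2$.

*Proof:* Since $X=(\mathbb I-\mathbb H)^{-1}E$, the matrix
$$J:=\Phi_X^{-1}=(\mathbb I-\mathbb H)^*\Phi_E^{-1}(\mathbb I-\mathbb H)$$
is positive definite. Row $j$ of $J\Phi_X=\mathbb I$ gives $J_{jj}\Phi_{x_jx_{\bar j}}+J_{j\bar j}\Phi_{x_{\bar j}x_{\bar j}}=0$, so $W_{ji}=-J_{ji}/J_{jj}$. For $i\neq j$,
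$$J_{ji}=-\frac{\mathcal H_{ji}}{\phi_j}-\frac{\overline{\mathcal H_{ij}}}{\phi_i}+\sum_{k}\frac{\overline{\mathcal H_{kj}}\,\mathcal H_{ki}}{\phi_k}.$$
If $d(i,j)\geq3$, every term vanishes. If $d(i,j)=2$, exactly one term is nonzero, namely that of the unique common neighbor $k$. If $d(i,j)=1$, then $W_{ji}\ne0$ by assumption. ∎

## V. NETWORK RECONSTRUCTION FROM UNIQUE SHORTEST PATHS

We first show that shortest paths in $\mathcal T^2$ detect parity in $\mathcal T$.

*Theorem 5.1:* Nodes $u$ and $v$ are uniquely joined in $\mathcal T^2$ if and only if $d(u,v)$ is even or equal to $1$.

*Proof:* Let $u=p_0,p_1,\dots,p_n=v$ be the path in $\mathcal T$. The cases $n\le1$ are immediate. Each edge of $\mathcal T^2$ covers distance at most two, so a path from $u$ to $v$ in $\mathcal T^2$ has at least $\lceil n/2\rceil$ edges.

If $n\geq3$ is odd, two different paths attain this bound:
$$p_0,p_1,p_3,\dots,p_n\qquad\text{and}\qquad p_0,p_2,\dots,p_{n-1},p_n.$$

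If $n$ is even, the path $p_0,p_2,\dots,p_n$ attains it. On any path with $n/2$ edges, the node $w$ reached after $i$ steps satisfies $d(u,w)\le2i$ and $d(w,v)\le n-2i$. Since $d(u,v)=n$, both are equalities and $w$ lies on the tree path. Hence $w=p_{2i}$, and the shortest path is unique. ∎

The main result of [1] follows, with an explicit rule for the reconstruction.

*Theorem 5.2 (Exact Reconstruction):* Consider a well-posed, topologically detectable, non-pathological bi-directed LDG whose topology is a tree $\mathcal T$ with a path of length at least four. Then $\mathcal T'$ has two distinct non-adjacent nodes $a,b$ that are uniquely joined. For any such pair, let
$$S=\{v\in V:\ v\text{ is uniquely joined in }\mathcal T'\text{ to both }a\text{ and }b\}.$$
The edges of $\mathcal T$ are precisely the edges of $\mathcal T'$ with exactly one end in $S$.

*Proof:* By Theorem 4.1, $\mathcal T'=\mathcal T^2$. By Theorem 5.1, the condition on $a,b$ says that $d(a,b)$ is even and at least four. The ends of a path of length four satisfy it.

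For any node $v$, the distances $d(v,a)$ and $d(v,b)$ have the same parity, because $a$ and $b$ have the same color. They are not both $1$, because $d(a,b)\ge4$. So, by Theorem 5.1, $v\in S$ if and only if both distances are even. Thus $S$ is the color class of $a$. True edges join different colors, and spurious edges join equal colors. ∎

This completes the proof. Algorithm 1 records the procedure.

---

**Algorithm 1** Topology reconstruction by parity

**Input:** The power spectral density $\Phi_X$
**Output:** The tree $\mathcal T$

1. Compute the Wiener filters and form $\mathcal T'$.
2. Choose distinct non-adjacent nodes $a,b$ that are uniquely joined in $\mathcal T'$.
3. Let $S$ be the set of nodes uniquely joined to both $a$ and $b$.
4. Return the edges of $\mathcal T'$ between $S$ and $V\setminus S$.

---

*Remark 1:* Steps 2–4 take time linear in the size of $\mathcal T'$. One breadth-first search, with path counts capped at two, finds all nodes uniquely joined to a given node. For Step 2, try any node $c$ that has a non-neighbor $c'\ne c$. If $c$ has no partner, no node is at distance four from $c$, so $c'$ is a farthest node from $c$. In a tree, such a node is an end of a longest path, so $c'$ has a partner. Three searches therefore suffice in all.

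*Remark 2:* As noted in [8], the length assumption is needed for reconstruction from $\mathcal T'$. Changing the center of a star does not change its square. Neither does exchanging the two non-leaf nodes of a tree whose longest path has length three. Step 2 detects these cases, since no pair $a,b$ exists.

## VI. THE TESTS OF THE THREE STAGE PROCEDURE

Theorem 5.2 does not depend on this section. We include it so that the correctness of the particular procedure in [1] is also proved here. The argument for ordinary separation is essentially that of [8].

Let $G$ be the directed graph with both orientations of each edge of $\mathcal T$. A path in $G$ is a sequence of distinct nodes with one arc, of either direction, chosen between consecutive nodes. An inner node is a *collider* if both of its arcs point to it. A set $Z$ *d-separates* $s$ and $t$ if every path between them has an inner node that is either a non-collider in $Z$, or a collider that is not in $Z$ and has no descendant in $Z$ [12].

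*Theorem 6.1:* Let $s,t,u,v$ be distinct nodes, and let $P$ be the path from $s$ to $t$ in $\mathcal T$. The following are equivalent:

1. $(u,v)$ is an edge of $P$.
2. Deleting $u$ and $v$ from $\mathcal T^2$ disconnects $s$ from $t$.
3. $\{u,v\}$ d-separates $s$ and $t$ in $G$.

*Proof:* Suppose 1) holds. Deleting the edge $(u,v)$ splits $\mathcal T$ into a part containing $s$ and a part containing $t$. Every edge of $\mathcal T^2$ between the parts has $u$ or $v$ as an end, which gives 2). Every path from $s$ to $t$ in $G$ follows $P$, and the tail of its arc between $u$ and $v$ is a non-collider. This gives 3).

Suppose 1) fails. Omitting $u$ and $v$ from $P$, where they occur, leaves a path in $\mathcal T^2$, so 2) fails. Orient $P$ so that each edge meeting $u$ or $v$ points to that node. Then no non-collider lies in $\{u,v\}$. Every other node has $u$ as a descendant, since $G$ is strongly connected. So 3) fails. ∎

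An edge of $\mathcal T$ satisfies 1) for some $s,t$ exactly when neither of its ends is a leaf. This proves Theorems 5.2 and 5.3 of [1]. When $\mathcal T$ has a path of length four, its non-leaf nodes form a tree $\mathcal T^\circ$ with at least three nodes. The equivalence of 1) and 2) shows that Algorithm 2 of [1] identifies $\mathcal T^\circ$.

Now consider a leaf attached to $p$. The set $K$ of its non-leaf neighbors in $\mathcal T^2$ consists of $p$ and the neighbors of $p$ in $\mathcal T^\circ$.

- If $K=\{p,q\}$, then $q$ is the only neighbor of $p$ in $\mathcal T^\circ$. The node $q$ has a further neighbor there, since $\mathcal T^\circ$ has at least three nodes.
- If $|K|\geq3$, then $p$ is the only member of $K$ adjacent in $\mathcal T^\circ$ to all the others, since a tree has no triangles.

These are the tests of Theorems 5.5 and 5.6 of [1], by which Algorithm 3 of that paper selects $p$.

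## VII. RESULTS ON A CHAIN

Consider the chain $1-2-3-4-5$ used in [1]. Wiener filtering adds the spurious edges $(1,3)$, $(2,4)$ and $(3,5)$. Nodes $1$ and $5$ are non-adjacent in $\mathcal T'$, and their only shortest path is $1-3-5$. We therefore take $a=1$ and $b=5$.

| Node $v$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Number of shortest paths from $v$ to $a$ | 1 | 1 | 1 | 2 | 1 |
| Number of shortest paths from $v$ to $b$ | 1 | 2 | 1 | 1 | 1 |

Hence $S=\{1,3,5\}$. The edges with exactly one end in $S$ are $(1,2)$, $(2,3)$, $(3,4)$ and $(4,5)$, which form the chain.

## VIII. CONCLUSIONS

For a radial bi-directed network, Wiener filtering returns the square of the tree. Unique shortest paths to two suitably chosen nodes identify one color class, and the true edges are those that leave this class. This proves the exact reconstruction theorem of [1] under its original hypotheses, with one rule for all edges.
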